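# Minimax Optimality of Maximum Likelihood in the Mallows-Binomial Model for Rankings and Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mallows-Binomial model, each of $I$ judges scores $J$ objects on the scale $\{0,\dots,M\}$ and ranks the best $R$ of them, with consensus strength $\theta$. The maximum likelihood estimator (MLE) is known to be consistent when $I$ grows and everything else is fixed. We determine its worst-case error in finite samples. For all $I,J\ge2$ and all $M,R,\theta$, the worst-case mean squared error of the estimated qualities is, up to absolute constants,
$$\min\Big\{\frac1{IM},\ \frac1{(IMJ)^{2/3}}+\frac1{\theta IJ\sqrt M}+\frac{J-R}{IMJ}\Big\}.$$
No estimator has a better rate, even when $\theta$ is known. The qualities may be tied and may lie on the boundary. In particular, two judges who give complete rankings suffice for consistency as the number of objects grows. For complete rankings, we also find necessary and sufficient conditions on $(I,J)$ for the MLE of $\theta$ to be consistent and to be asymptotically normal.

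## 1 Introduction

Review panels, hiring committees and search systems often assess the same objects in two ways. A score places an object on a numerical scale, while a ranking compares it directly with its competitors. The Mallows-Binomial model of Pearce and Erosheva (2022a) uses both. Each object has a quality parameter that governs its scores, and the order of these parameters is the center of the distribution of rankings.

Pearce and Erosheva (2022a, Proposition 2) state that the MLE is consistent as the number of judges tends to infinity with the objects fixed. This leaves two questions open. First, panels often have fewer judges than objects: their grant review application has 9 judges and 18 proposals. Second, the mean scores are already consistent in that limit, so the result does not measure what the rankings contribute.

In this paper, we answer both questions by finding the minimax risk for the qualities and showing that the MLE attains it. The bounds have absolute constants, contain no logarithmic factors, and require no separation between qualities. They apply when there are too few judges to recover the consensus ranking. In that regime the estimated order depends on the noise in the scores, and controlling this dependence is the main difficulty. We also determine how many judges the MLE of the consensus scale parameter needs.

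Section 2 reviews earlier work. Section 3 specifies the model and states our results. Section 4 proves the upper bound on the risk, and Section 5 discusses its scope. The appendices contain the supporting estimates, the lower bound, and the analysis of the scale parameter.

## 2 Related Work

The ranking component of the model is due to Mallows (1957), and its top-$R$ form to Fligner and Verducci (1986). A top-$R$ ranking $\Pi$ prefers every ranked object to every unranked one and does not compare unranked objects. For a complete ordering $\sigma$, let $d(\Pi,\sigma)$ count the pairs on which $\Pi$ expresses the preference opposite to $\sigma$. The Mallows distribution with center $\pi_0$ and scale $\theta$ is
$$P[\Pi]=\frac{e^{-\theta d(\Pi,\pi_0)}}{\psi(\theta)},\qquad \psi(\theta)=\prod_{r=1}^R[J-r+1]_\theta,\qquad [m]_\theta=\sum_{k=0}^{m-1}e^{-\theta k}.\tag{1}$$
At fixed $\theta$, recovering $\pi_0$ takes on the order of $\log J$ complete rankings (Caragiannis et al., 2016). Mukherjee (2016) and Busa-Fekete et al. (2019) estimate $\theta$ when the center is known or has been recovered exactly. Tang (2019) shows that the MLE of $\theta$ is biased upward and identifies the rate $\cosh(\theta/2)^{-I}$ at which the MLE of the center errs for fixed $J$. Braverman and Mossel (2009) show that the maximum likelihood ordering stays close to the center. These works do not involve scores.

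When the order of the qualities is known, estimating them from scores is isotonic regression, with its classical $J^{-2/3}$ rate (Robertson et al., 1988; Zhang, 2002). Su (2021) applies this to peer review with rankings supplied by authors. Xu et al. (2018) and Xie et al. (2026) analyze two-step methods that first obtain a noisy order and then run isotonic regression. Up to logarithms, the bound of Xu et al. pays the square root of the fraction of inverted pairs. For an order with about $J$ inversions, such as a Mallows ranking at fixed $\theta$, this term is $J^{-1/2}$. Our rate in that setting is $J^{-2/3}$.

The closest work concerns the joint model itself. Following their consistency result, Pearce and Erosheva (2022b) obtain coordinatewise asymptotic normality and use it to justify the bootstrap. They assume fixed $J$, complete rankings and distinct interior qualities. We know of no finite-sample risk bound or minimax lower bound for this model.

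## 3 The Model and Its Statistical Properties

### 3.1 The Mallows-Binomial Model

Let $I,J\ge2$, $M\ge1$ and $1\le R\le J$. The parameters are $\theta>0$, an ordering $\pi_0$, and a vector $p\in[0,1]^J$ that is nondecreasing along $\pi_0$. If the qualities are distinct, $p$ determines $\pi_0$. Listing $\pi_0$ separately defines the model at ties as well. Judge $i$ reports a ranking $\Pi_i$ drawn from (1) and scores $X_{ij}\sim\text{Binomial}(M,p_j)$. All these variables are independent.

An MLE $(\hat p,\hat\pi,\hat\theta)$ is any maximizer of the joint likelihood, with the limits $\hat\theta=0$ and $\hat\theta=\infty$ allowed. This is the estimator targeted by the exact algorithms of Pearce and Erosheva (2022a). Our results hold for every choice of maximizer. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.2 Statistical Properties

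#### 3.2.1 Risk of the Estimated Qualities

Put
$$n=IM,\qquad \Lambda=\min\Big\{J,\ (nJ)^{1/3}+\frac{\sqrt M}{\theta}+J-R\Big\},\qquad \rho=\frac{\Lambda}{nJ}.$$
Thus $\rho$ is the rate in the abstract. Our main result is the following.

**Proposition 1.** *For all $I,J\ge2$, $M\ge1$, $1\le R\le J$ and $\theta>0$,*
$$c\rho\ \le\ \inf_{\check p}\sup_{p,\pi_0}\frac{E\|\check p-p\|^2}{J}\ \le\ \sup_{p,\pi_0}\frac{E\|\hat p-p\|^2}{J}\ \le\ C\rho .$$
*The infimum is over all estimators, including those that use $\theta$.*

The upper bound is proved in Section 4 and the lower bound in Appendix C.

The three summands in $\Lambda$ are the costs of isotonic regression, of noise in the rankings, and of leaving objects unranked. With $I,M,\theta$ fixed and $J-R=O(J^{1/3})$, the MLE attains the rate $J^{-2/3}$, as if the true order were known. The mean scores have worst-case risk $1/(4n)$. Rankings therefore improve the order of the worst-case risk if and only if
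$$IM=o(J^2),\qquad \sqrt M=o(\theta J),\qquad R/J\to1 .$$
The assumption $I\ge2$ cannot be removed, as Appendix C shows.

#### 3.2.2 Consistency and Normality of the Scale Parameter

Let $\kappa(\theta)$ and $\mathcal V(\theta)$ be the mean and variance of $d(\Pi,\pi_0)$. Then $\kappa=-(\log\psi)'$, and $\mathcal V=-\kappa'$ is the Fisher information of one ranking with known center.

**Proposition 2.** *Fix $\theta>0$ and consider any sequence of models with $I,J\ge2$ and arbitrary $(p,\pi_0)$.*

*(a) If $IR/J\to\infty$, then $\hat\theta-\theta=O_P\big((IR)^{-1/2}+J/(IR)\big)$.*

*(b) Suppose $R=J$, $M$ is fixed and $IJ\to\infty$. Then $\hat\theta$ is consistent if and only if $I\to\infty$. Moreover,*
$$\sqrt{I\mathcal V(\theta)}\,(\hat\theta-\theta)\xrightarrow{d}N(0,1)\quad\text{if and only if}\quad J=o\big(I^2\cosh(\theta/2)^{2I}\big).$$

The proof is in Appendix D. Fixing $J,M,R$ in Propositions 1 and 2(a) recovers the original consistency statement, with rate $I^{-1/2}$. The failure of $\hat\theta$ for bounded $I$ is an incidental-parameter effect in the sense of Neyman and Scott (1948). By Proposition 1, it does not affect the rate of $\hat p$.

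## 4 Estimation Error

### 4.1 Preliminaries

Relabel the objects so that $\pi_0=(1,\dots,J)$. Let $Y_j=n^{-1}\sum_iX_{ij}$, and write $\mathrm{kl}$ for the Bernoulli Kullback-Leibler divergence. Define
$$S(q)=n\sum_j\mathrm{kl}(Y_j,q_j),\qquad D(\sigma)=\sum_i d(\Pi_i,\sigma),\qquad \Psi(D)=\min_{0\le\vartheta\le\infty}\{\vartheta D+I\log\psi(\vartheta)\},$$
with $\infty\cdot0=0$. The MLE minimizes $\Psi(D(\sigma))+S(q)$ over orderings $\sigma$ and vectors $q$ nondecreasing along $\sigma$. Write
$$D_0=D(\pi_0),\qquad \hat D=D(\hat\pi),\qquad D_*=\min_\sigma D(\sigma).$$
Since $\Psi$ is nondecreasing, the next statement implies the upper bound in Proposition 1.

**Proposition 3.** $E\big[n\|\hat p-p\|^2+\Psi(\hat D)-\Psi(D_*)\big]\le C\Lambda$.

For $a<b$, let $W_{ab}$ be the number of judges preferring $a$ to $b$ minus the number preferring $b$ to $a$. Put $W^-_{ab}=\max(-W_{ab},0)$. An ordering *inverts* $(a,b)$ if it places $b$ before $a$. Then
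$$D(\sigma)=D_0+\sum_{(a,b)\text{ inverted by }\sigma}W_{ab},\qquad\text{so}\qquad D_0-D_*\le\Delta:=\sum_{a<b}W_{ab}^-.\tag{2}$$
Set
$$w=\max\Big\{1,\frac1{\theta\sqrt I}\Big\},\qquad R'=R-\lfloor1/\theta\rfloor,\qquad H_t=\sum_{a\le t<b\le R'}\Big(1-\frac{W_{ab}}{\sqrt I}\Big)_+ .$$
The next two propositions concern the rankings alone. They are proved in Appendices A and B.

**Proposition 4.**

*(a) For every $a$, $\sum_{b>a}EW^-_{ab}\le C/\theta$.*

*(b) For $1\le t\le R'$, $\sum_{a\le t<b}EW^-_{ab}\le Cw/\theta$.*

*(c) For every set $B\subseteq\{1,\dots,R'\}$ of size $N\ge1$, $E\max_{t\in B}H_t\le Cw(w+N^{1/3})$.*

**Proposition 5.**

*(a) Suppose $R\ge2$ and put $\theta_1=200\max(\theta,1/R)$. There is a random variable $\Xi\ge0$ with $E\Xi\le C$ such that $\Psi(D)-\Psi(D_*)\le\theta_1(D-D_*)+\Xi$ for all $D\ge D_*$.*

*(b) For all $R$, $E[\Psi(D_0)-\Psi(D_*)]\le CJ$.*

### 4.2 A Crude Bound

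Comparing the MLE with $(p,\pi_0)$ gives
$$S(\hat p)+\Psi(\hat D)\le S(p)+\Psi(D_0).\tag{3}$$
By Pinsker's inequality,
$$n\|\hat p-p\|^2\le2n\|\hat p-Y\|^2+2n\|Y-p\|^2\le S(\hat p)+S(p).$$
Bounding $\mathrm{kl}$ by the chi-squared divergence gives $ES(p)\le J$. By Proposition 5(b), the expectation in Proposition 3 is therefore at most $CJ$.

Put $\epsilon=10^{-6}$. It remains to treat the case $\Lambda\le\epsilon J$, which we assume for the rest of this section. In this case
$$R\ge R'\ge J/2,\qquad \theta R\ge1,\qquad \sqrt n\le(nJ)^{1/3},\qquad \theta_0:=\epsilon\min(\theta,1)\ge1/J.\tag{4}$$

### 4.3 A Refined Bound

#### Blocks

Let $x_j=\sqrt n\arcsin\sqrt{p_j}$, and define $\hat x_j$ from $\hat p_j$ in the same way. Then $n\|\hat p-p\|^2\le\|\hat x-x\|^2$. Group the objects $j\le R'$ into *blocks* according to the value of $\lfloor x_j\rfloor$. Each block is an interval of integers, and there are at most $3\sqrt n$ blocks. By concavity and (4),
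$$\sum_B\big(w+|B|^{1/3}\big)+(J-R')\le C\big(w\sqrt n+(nJ)^{1/3}\big)+J-R'\le C\Lambda.\tag{5}$$
Let $\Delta_\times$ be the sum of $W^-_{ab}$ over pairs not contained in a common block. Apply Proposition 4(b) at the right endpoint of each block, and Proposition 4(a) to each $a>R'$. This gives
$$\theta\,E\Delta_\times\le C\Lambda.\tag{6}$$

Fix a block $B$, and put $N=|B|$ and $H_B=\max_{t\in B}H_t$. For an ordering $\sigma$ of $B$, let $D_B(\sigma)$ be the sum of $W_{ab}$ over its inverted pairs. Number the positions of $\sigma$ by the integers in $B$. For a cut $t$, define:

- $\mathrm{inv}_t(\sigma)$, the number of inverted pairs with $a\le t<b$;
- $\mathcal C_t(\sigma)$, the set of objects $j\le t$ in positions greater than $t$, together with the objects $j>t$ in positions at most $t$;
- $\sigma^t$, the ordering that puts all objects $j\le t$ before all objects $j>t$ and keeps the order of $\sigma$ within each group.

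The orderings $\sigma$ and $\sigma^t$ *agree off* $\mathcal C_t(\sigma)$, meaning that they induce the same order on its complement. Passing to $\sigma^t$ removes exactly the inversions counted by $\mathrm{inv}_t(\sigma)$. Hence
$$D_B(\sigma)-D_B(\sigma^t)\ge\sqrt I\,\big(\mathrm{inv}_t(\sigma)-H_B\big).\tag{7}$$

#### A Comparison Point

The crude bound is wasteful because $\pi_0$ may fit the observed rankings much worse than $\hat\pi$ does. We compare instead with the following ordering $\tilde\pi$. It lists the blocks in their true order, arranges each block to minimize $D_B$, and ends with $R'+1,\dots,J$. Ties between minimizers are broken by a fixed rule.

By (2), $D(\tilde\pi)=D_0+\sum_B\min D_B$, while every $\sigma$ satisfies $D(\sigma)\ge D_0+\sum_BD_B(\sigma)-\Delta_\times$. Therefore
$$D(\tilde\pi)-D_*\le\Delta_\times,\qquad \sum_B\big(D_B(\hat\pi)-\min D_B\big)\le\hat D-D_*+\Delta_\times.\tag{8}$$

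**Proposition 6.** *There is a vector $\tilde p$, nondecreasing along $\tilde\pi$ and independent of the scores, with $E[S(\tilde p)-S(p)]\le C\Lambda$.*

**Proof.** Put $\tilde p_j=p_j$ for $j>R'$. On a block $B$ we take the isotonic regression of $p$ along $\tilde\pi$, in its standard level-set form.

Let $p_-$ and $p_+$ be the smallest and largest qualities in $B$. For $s\in(p_-,p_+)$, let $U_s$ be the shortest terminal segment $U$ of $\tilde\pi|_B$ that maximizes $\sum_{j\in U}(p_j-s)$. Equivalently, $U_s$ minimizes
$$e_s(U)=\sum_{j\in U\triangle\{j\in B:\,p_j>s\}}|p_j-s|.$$
The sets $U_s$ decrease in $s$. Define $\tilde p_j=p_-+\int_{p_-}^{p_+}1\{j\in U_s\}\,ds$. These values lie in $[p_-,p_+]$, so the whole vector is nondecreasing along $\tilde\pi$. Since $\partial_s\mathrm{kl}(p_j,s)=(s-p_j)/(s(1-s))$,
$$\sum_{j\in B}\mathrm{kl}(p_j,\tilde p_j)=\int_{p_-}^{p_+}\frac{e_s(U_s)}{s(1-s)}\,ds .$$

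Fix $s$ and write $\{j\in B:p_j>s\}=\{j\in B:j>t\}$. By (7) and minimality, $\mathrm{inv}_t(\tilde\pi|_B)\le H_B$. Let $m=\lfloor\sqrt{H_B(p_+-s)/(s-p_-)}\rfloor$, and take the longest terminal segment containing at most $m$ objects $j\le t$. Suppose it omits $m'$ objects $j>t$. Each of them precedes at least $m+1$ objects $j\le t$, so $(m+1)m'\le H_B$. Thus
$$e_s(U_s)\le m(s-p_-)+m'(p_+-s)\le2\sqrt{H_B(s-p_-)(p_+-s)} .$$

Now use $\int_a^b s^{-1}\sqrt{(s-a)(b-s)}\,ds=\frac\pi2(\sqrt b-\sqrt a)^2$ and its reflection under $s\mapsto1-s$. They give
$$n\sum_{j\in B}\mathrm{kl}(p_j,\tilde p_j)\le\pi\sqrt{H_B}\;n\Big[(\sqrt{p_+}-\sqrt{p_-})^2+(\sqrt{1-p_-}-\sqrt{1-p_+})^2\Big]\le\pi\sqrt{H_B}.$$
The last step holds because the bracket is the squared chord of an arc of the unit circle of length at most $n^{-1/2}$.

Given the rankings, $S(\tilde p)-S(p)$ has mean $n\sum_j\mathrm{kl}(p_j,\tilde p_j)$. Proposition 4(c) gives $E\sqrt{H_B}\le C(w+N^{1/3})$, and (5) completes the proof. ∎

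#### Repairing an Ordering

An ordering can move objects far from their true positions in order to fit their scores. The next deterministic statement charges such moves to the ranking likelihood. Its first step is a finite form of the variational principle of Ekeland (1974).

**Proposition 7.** *Let $A\ge1$, let $z_j\ge1$ for $j\in B$, and put*
$$z(F)=\sum_{j\in F}z_j,\qquad Q_t=\sum_{j\in B}z_j\,1\{|j-t|\le33Awz_j^2\}.$$
*For every ordering $\sigma$ of $B$ there are a set $F\subseteq B$ and an ordering $\sigma'$ agreeing with $\sigma$ off $F$ such that*
$$z(F)\le\frac{D_B(\sigma)-\min D_B}{Aw\sqrt I},\qquad \max_{t\in B}z(\mathcal C_t(\sigma'))\le\frac{H_B}{w}+2\max_{t\in B}Q_t .$$

**Proof.** Choose $(\sigma',F)$ to minimize $D_B(\sigma')+Aw\sqrt I\,z(F)$ among pairs for which $\sigma'$ agrees with $\sigma$ off $F$. Comparison with $(\sigma,\emptyset)$ gives the first claim.

Write $\mathcal C_t=\mathcal C_t(\sigma')$ and $Z=\max_tz(\mathcal C_t)$. Comparison with $((\sigma')^t,F\cup\mathcal C_t)$, together with (7), gives $\mathrm{inv}_t(\sigma')\le H_B+AwZ$. We may assume $Z>H_B/w$. Then $\mathrm{inv}_t(\sigma')\le2AwZ$ for every $t$.

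Let $t$ attain $Z$, and let $m\ge1$ be an integer. An object $j\in\mathcal C_t$ with $j<t-m$ has position greater than $t$. It is therefore preceded by at least $m$ objects larger than $t-m$, and it contributes at least $m$ to $\mathrm{inv}_{t-m}(\sigma')$. Likewise, each $j\in\mathcal C_t$ with $j>t+m$ contributes at least $m$ to $\mathrm{inv}_{t+m}(\sigma')$. Hence
$$\#\{j\in\mathcal C_t:|j-t|>m\}\le4AwZ/m .$$

For $i\ge0$, take $m_i=\lceil32Aw4^i\rceil$. The objects of $\mathcal C_t$ with $2^i\le z_j<2^{i+1}$ and $|j-t|>m_i$ have total weight at most $2^{-i}Z/4$. Summed over $i$, this is at most $Z/2$. Every other object of $\mathcal C_t$ is counted in $Q_t$, so $Z\le2Q_t$. ∎

#### Score Noise

For $s\in\mathcal X=[0,\pi\sqrt n/2]$, define
$$\chi(s)=\sin^2(s/\sqrt n),\qquad l_j(s)=-n\,\mathrm{kl}(Y_j,\chi(s)),\qquad g_j(s)=l_j(s)-l_j(x_j)+\tfrac12(s-x_j)^2 .$$

**Proposition 8.** *For every object, $E\sup_sg_j(s)\le C$. For every block $B$ there is a random variable $T_B$ with $ET_B\le C(w+N^{1/3})$ such that*
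$$\sum_{j\in B}g_j(y_j)\le T_B+\frac{\theta_0}2\big(D_B(\sigma)-\min D_B\big)$$
*simultaneously for all orderings $\sigma$ of $B$ and all $y\in\mathcal X^B$ nondecreasing along $\sigma$.*

**Proof.** *Step 1: an integral bound for $g_j$.* Put
$$h(s)=n\chi(s)(1-\chi(s)),\qquad h_j=h(x_j),\qquad \xi_j=n(Y_j-p_j).$$
Then $E\xi_j^2=h_j$ and
$$h(s)\ge(4/\pi^2)\,\mathrm{dist}(s,\partial\mathcal X)^2.\tag{9}$$
If $h_j=0$ then $\xi_j=0$, and we read $0/0$ as $0$. Differentiation gives
$$l_j'(s)=\frac{2n(Y_j-\chi(s))}{\sqrt{h(s)}},\qquad l_j''(s)=-\frac{2Y_j}{\chi(s)}-\frac{2(1-Y_j)}{1-\chi(s)}\le-2 .$$

Fix an interior point $s\ne x_j$. Let $\varsigma=\mathrm{sign}(s-x_j)$ and $d_j(s)=|s-x_j|$. Let $\bar s$ maximize $h$ between $x_j$ and $s$, and put $\zeta_j(s)=2\varsigma\xi_j/\sqrt{h(\bar s)}$. The bound on $l_j''$ and the identity $El'_j(x_j)=0$ give
$$\varsigma l_j'(s)\le\varsigma l_j'(\bar s)-2|s-\bar s|=\zeta_j(s)+\varsigma El'_j(\bar s)-2|s-\bar s|\le\zeta_j(s)-2d_j(s).$$
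Thus $\varsigma g_j'(s)\le\zeta_j(s)-d_j(s)$.

Let $\eta_j=2\xi_j^2/\max(1,h_j)$. If $d_j(s)>5$, then (9) at the midpoint of $x_j$ and $s$ shows that $h(\bar s)\ge1$. Hence $|\zeta_j(s)|\le\sqrt{2\eta_j}$ there. On each side of $x_j$, the integral of $(\zeta_j-d_j)_+$ over $\{d_j>5\}$ is therefore at most $\eta_j$. Define
$$f_j(s)=\big(\zeta_j(s)-d_j(s)\big)1\{d_j(s)\le5\}+\eta_j\,1\{4<d_j(s)\le5\}.$$
It follows that
$$g_j(y)\le\int_{\min(x_j,y)}^{\max(x_j,y)}f_j(s)\,ds\qquad\text{for all }y\in\mathcal X.\tag{10}$$

*Step 2: moments.* Rosenthal's inequality gives $E|\xi_j|^k\le C_k(h_j^{k/2}+h_j)$ for $k\ge2$. The independent weights
$$z_j=1+\frac{\xi_j^2}{h_j+h_j^{1/10}}$$
therefore satisfy $Ez_j^{10}\le C$. We also have $\eta_j\le4z_j$, $E\eta_j\le2$ and $h(\bar s)\ge\max(h_j,h(s))$. Consequently, when $d_j(s)\le5$,
$$Ef_j(s)\le-\tfrac12d_j(s),\qquad \mathrm{Var}f_j(s)\le C,\qquad \|f_j(s)\|_{L^3}\le\beta(s):=C\big(1+h(s)^{-1/6}\big),\tag{11}$$
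$$|f_j(s)|\le z_j\gamma(s),\qquad \gamma(s):=C\big(1+h(s)^{-9/20}\big).\tag{12}$$
By (9), the integrals of $\beta^2$ and $\gamma$ over any subinterval of $\mathcal X$ of length at most 11 are bounded by an absolute constant $C_1\ge1$. In particular $\sup g_j\le C_1z_j$, which proves the first claim. All $f_j$ with $j\in B$ vanish outside one such interval, which we call $\mathcal X_B$.

*Step 3: the true order.* All sets below are subsets of $B$. Let
$$\mathcal M(s)=\max_t\sum_{j\in\{j>t\}\triangle\{x_j>s\}}f_j(s).$$
We claim that $E\int_{\mathcal X_B}\mathcal M\le CN^{1/3}$. The sums here are partial sums that start at the boundary of $\{x_j>s\}$ and run in one of two directions. In each direction $d_j(s)$ is nondecreasing. Put $\delta=N^{-1/3}$ and split the terms at $d_j(s)=\delta$.

Let $N(s)$ count the objects with $d_j(s)\le\delta$. By (11) and Doob's inequality, their largest partial sum has mean at most $C\sqrt{N(s)}$. Since $\int N(s)\,ds\le2\delta N$, this bound integrates over $\mathcal X_B$ to at most $C\sqrt{\delta N}=CN^{1/3}$.

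The terms with $\delta<d_j(s)\le5$ have means at most $-\delta/2$. Let $S_m^*$ be the largest absolute value among their first $m$ centered partial sums. The Doob and Marcinkiewicz-Zygmund inequalities give $\|S^*_m\|_{L^3}\le C\beta\sqrt m$. The largest uncentered partial sum therefore has mean at most
$$\sum_{m=1,2,4,\dots}E\big(S^*_{2m}-\delta m/2\big)_+\le C\sum_{m=1,2,4,\dots}\min\Big\{\beta\sqrt m,\ \frac{\beta^3}{\delta^2\sqrt m}\Big\}\le\frac{C\beta^2}\delta .$$
This also integrates to at most $CN^{1/3}$, which proves the claim.

*Step 4: an arbitrary order.* Apply Proposition 7 to $\sigma$ with $A=2C_1/\epsilon$. For each $s$, the set $\{y_j>s\}$ is a terminal segment of $\sigma$. Off $F$, it coincides with a terminal segment of $\sigma'$. So for some $t$ it differs from $\{j>t\}$ only within $F\cup\mathcal C_t(\sigma')$. By (10) and (12),
$$\sum_{j\in B}g_j(y_j)\le\int_{\mathcal X_B}\ \sum_{j\in\{y_j>s\}\triangle\{x_j>s\}}f_j(s)\,ds\le T_B+C_1z(F),$$
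where
$$T_B=\int_{\mathcal X_B}\mathcal M+C_1\Big(\frac{H_B}w+2\max_{t\in B}Q_t\Big).$$
Since $w\sqrt I\ge1/\min(\theta,1)$, our choice of $A$ gives $C_1z(F)\le\frac{\theta_0}2(D_B(\sigma)-\min D_B)$.

It remains to bound $ET_B$. For $1\le k\le6$, Markov's inequality and $Ez_j^{10}\le C$ give
$$\sum_jE\big[z_j^k1\{|j-t|\le33Awz_j^2\}\big]\le C\sum_j\min\{1,w^2/|j-t|^2\}\le Cw .$$
Hence $EQ_t\le Cw$, and Rosenthal's inequality gives $\|Q_t-EQ_t\|_{L^6}\le C\sqrt w$. Therefore
$$E\max_{t\in B}Q_t\le Cw+C\sqrt w\,N^{1/6}\le C(w+N^{1/3}).$$
Step 3 and Proposition 4(c) bound the other two terms of $T_B$. ∎

#### Proof of Proposition 3

We first show that
$$P[\hat\theta<\theta_0]\le e^{-IJ}.\tag{13}$$
For $m\ge J/2$, (4) gives $[m]_{\theta_0}\ge1/(3\theta_0)$, while $[m]_\theta\le2/\min(\theta,1)$. At least $J/2$ factors of $\psi$ have $m\ge J/2$. So $\psi(\theta_0)/\psi(\theta)\ge(6\epsilon)^{-J/2}$. If $\hat\theta<\theta_0$, comparing the MLE with the true parameter gives
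$$\theta D_0+S(p)\ge I\log\frac{\psi(\theta_0)}{\psi(\theta)}\ge\frac{IJ}2\log\frac1{6\epsilon}.$$
Now $Ee^{\theta D_0/2}=(\psi(\theta/2)/\psi(\theta))^I\le2^{IR}$. The Chernoff bound $P[n\,\mathrm{kl}(Y_j,p_j)>s]\le2e^{-s}$ gives $Ee^{S(p)/2}\le3^J$. By Markov's inequality, the probability in (13) is at most $\{6(6\epsilon)^{1/4}\}^{IJ}\le e^{-IJ}$.

Next, compare the MLE with $(\tilde p,\tilde\pi)$. Since $\sum_jg_j(\hat x_j)=S(p)-S(\hat p)+\frac12\|\hat x-x\|^2$, we obtain
$$\tfrac12\|\hat x-x\|^2+\Psi(\hat D)-\Psi(D_*)\le\sum_jg_j(\hat x_j)+\big[S(\tilde p)-S(p)\big]+\big[\Psi(D(\tilde\pi))-\Psi(D_*)\big].\tag{14}$$
The first bracket has mean at most $C\Lambda$ by Proposition 6. The second is at most $200\,\theta\Delta_\times+\Xi$ by (4), (8) and Proposition 5(a). By (6), it also has mean at most $C\Lambda$. Proposition 8, together with (5), (6) and (8), gives
$$E\sum_jg_j(\hat x_j)\le C\Lambda+\frac{\theta_0}2E(\hat D-D_*).$$

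The definition of $\Psi$ gives $\hat\theta(\hat D-D_*)\le\Psi(\hat D)-\Psi(D_*)$. Also $\hat D\le IJ^2$. Therefore, by (13),
$$\frac{\theta_0}2E(\hat D-D_*)\le\frac12E\big[\Psi(\hat D)-\Psi(D_*)\big]+IJ^2e^{-IJ}.$$
The last term is bounded by an absolute constant. Taking expectations in (14) and moving the remaining term to the left proves Proposition 3. ∎

## 5 Discussion

We have shown that the Mallows-Binomial MLE estimates object qualities at the minimax rate for every panel with at least two judges. It needs no tuning, and it attains this rate even in regimes where $\hat\theta$ is inconsistent.

The rate also informs the design of a panel. If judges leave a fixed positive fraction of the objects unranked, their rankings lower the worst-case squared error by at most a constant factor. Nearly complete rankings can lower it by a power of $J$. This conclusion concerns the average error over all objects. Short lists may still be valuable for choosing the best few, which is a different loss.

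Our results concern exact maximizers in a correctly specified model. We have not optimized the constants. Risk bounds for the approximate algorithms of Pearce and Erosheva (2022a), and the behavior of the bootstrap when $J$ grows, are left open.

## Appendix A. Pairwise Margins in Mallows Rankings

Write $\phi=e^{-\theta}$. A *truncated geometric* variable has mass proportional to $\phi^k$ on an initial segment of $\{0,1,\dots\}$. We use four standard consequences of (1); see Fligner and Verducci (1986) and Bhatnagar and Peled (2015).

- **(F1)** A top-$R$ ranking consists of the first $R$ entries of a complete Mallows ranking. At stage $r$, the judge skips the best $V_r$ remaining objects and takes the next one. The $V_r\in\{0,\dots,J-r\}$ are independent truncated geometric variables, and $d(\Pi,\pi_0)=\sum_{r\le R}V_r$.
- **(F2)** A complete ranking is determined by its *insertion counts* $\#\{a<j:a\text{ follows }j\}$, which are independent and truncated geometric. The counts $\#\{b>j:b\text{ precedes }j\}$ are also truncated geometric.
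- **(F3)** Given the positions of all objects outside an interval $\mathcal W$ of labels, the order induced on $\mathcal W$ is a complete Mallows ranking with scale $\theta$.
- **(F4)** The set $\mathcal S$ of ranked objects has probability proportional to $\prod_{j\in\mathcal S}\phi^j$. Given $\mathcal S$, its order is a complete Mallows ranking with scale $\theta$.

### One Pair

Let $\alpha_a$ be the probability that a judge ranks object $a$. The position of $a$ equals $a$, plus the number of larger objects before it, minus the number of smaller objects after it. So (F2) gives the familiar displacement bounds
$$\alpha_a\le\phi^{(a-R)_+},\qquad 1-\alpha_a\le\phi^{R-a+1}\quad(a\le R).\tag{15}$$
In particular, $\alpha_a\ge1/2$ for $a\le R'$.

Fix $a<b$ and put $k=b-a$. Let $u$ be the probability that a judge prefers $a$ to $b$, and $v$ the probability of the reverse. We claim that
$$\phi^ku\le v\le\phi^{(k+1)/2}u,\qquad u\le\alpha_a\le u+v\le2u.\tag{16}$$
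The second chain follows from the definitions and $v\le u$.

For the first, condition as in (F3) with $\mathcal W=\{a,\dots,b\}$. This fixes the number $r$ of ranked objects in $\mathcal W$. If $r=0$, both conditional probabilities vanish, so let $r\ge1$. For $1\le s\le k$, let $\lambda_s$ be the probability that $a$ is in place $s$ of the induced order and $b$ is later. By (F1), the probability with $a$ and $b$ exchanged is $\lambda_s\phi^{k+1-s}$. The conditional ratio $v/u$ is thus the average of $\phi^{k+1-s}$ with weights $\lambda_s1\{s\le r\}$, and it is at least $\phi^k$.

Exchanging $a$ with its predecessor shows that $\lambda_{s+1}\le\phi\lambda_s$. So $\lambda_s1\{s\le r\}/\phi^s$ is nonincreasing in $s$, while $\phi^{k+1-s}$ is increasing. The average is therefore at most the one with weights $\phi^s$. By the arithmetic-geometric mean inequality, that average is
$$\frac{k\phi^{k+1}}{\sum_{s=1}^k\phi^s}\le\phi^{(k+1)/2}.$$
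Removing the conditioning proves (16).

### Proof of Proposition 4(a) and (b)

The margin $W_{ab}$ is a sum of $I$ independent signs in $\{-1,0,1\}$. Replacing each $+1$ by $0$ with probability $1-v/u$ gives a smaller sum that is symmetric with variance $2Iv$. Thus
$$E(W^-_{ab})^2\le Iv\le I\alpha_ae^{-\theta k/2}.\tag{17}$$
Chernoff's bound and (16) give
$$P[W_{ab}<0]\le\big(1-(\sqrt u-\sqrt v)^2\big)^I\le\exp\{-cI\alpha_a\min(1,\theta k)^2\}.$$
By the Cauchy-Schwarz inequality,
$$EW^-_{ab}\le\sqrt{I\alpha_a}\,\Big(e^{-cI\alpha_a\theta^2k^2}+e^{-cI\alpha_a}e^{-\theta k/4}\Big).$$
Summing over $k\ge1$ proves (a). In (b), we have $1/2\le\alpha_a\le1$, and at most $k$ pairs with gap $k$ cross the cut. The sum is then at most $C/(\theta^2\sqrt I)\le Cw/\theta$. ∎

### Proof of Proposition 4(c)

Let $a<b\le R'$. By (15) and (16),
$$u-v\ge c\min(1,\theta k),\qquad 1-u\le(1-\alpha_a)+v\le2e^{-\theta k/2}.$$
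If $\theta k\le25$, Hoeffding's lemma gives
$$P[W_{ab}<\sqrt I]\le Ee^{1-W_{ab}/\sqrt I}\le Ce^{-c\theta k\sqrt I}.$$
If $\theta k>25$, note that $W_{ab}<\sqrt I$ requires at least $(I-\sqrt I)/2\ge I/7$ signs different from $+1$. This has probability at most $2^I(2e^{-\theta k/2})^{I/7}\le e^{-\theta kI/28}$.

Since $EW_{ab}\ge0$, Hoeffding's inequality also bounds the $L^{24}$ norm of $(1-W_{ab}/\sqrt I)_+$ by $C$. Hölder's inequality now gives, in both cases,
$$\big\|(1-W_{ab}/\sqrt I)_+\big\|_{L^{12}}\le Ce^{-ck/w}.\tag{18}$$

Fix $t$. Put $L=\lceil w^{7/6}\rceil$ and $\mathcal W=\{t-L+1,\dots,t+L\}\cap\{1,\dots,R'\}$. Let $H'_t$ be the part of $H_t$ that comes from pairs inside $\mathcal W$. By (18),
$$EH'_t\le Cw^2,\qquad \|H_t-H'_t\|_{L^{12}}\le C\sum_{k>L}ke^{-ck/w}\le C .$$

We next write $H_t'$ as a function of independent variables. A judge's signs within $\mathcal W$ are determined by the induced complete order and by $|\mathcal S\cap\mathcal W|$. These two are independent by (F3). By (F2), the order is a function of $|\mathcal W|$ independent insertion counts.

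By (F4), the generating function of $|\mathcal S\cap\mathcal W|$ at $z$ is proportional to the $R$th elementary symmetric polynomial, evaluated at $z\phi^j$ for $j\in\mathcal W$ and at $\phi^j$ otherwise. Elementary symmetric polynomials are *stable*: they do not vanish when all arguments have positive imaginary part. Stability is preserved by positive rescaling, by identifying variables, and by fixing variables at real values, provided the result is not identically zero (Borcea et al., 2009). The generating function therefore has only real roots. It follows that $|\mathcal S\cap\mathcal W|$ is distributed as a sum of at most $|\mathcal W|$ independent Bernoulli variables.

So $H_t'$ is distributed as a function of at most $4LI$ independent variables. Changing one Bernoulli variable changes whether one object is ranked, which alters at most $2L$ signs.

Changing the insertion count of $j$ preserves the positions of all larger objects and the relative order of all smaller ones. Each initial segment of the order therefore changes at most by exchanging $j$ with one other object. Apart from pairs containing $j$, at most one comparison changes for each $b>j$. In addition, at most two objects change between ranked and unranked. Again at most $CL$ signs are altered.

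Each variable thus affects $H_t'$ by at most $CL/\sqrt I$. McDiarmid's inequality gives $\|H'_t-EH'_t\|_{L^{12}}\le CL^{3/2}\le Cw^{7/4}$. Hence
$$E\max_{t\in B}H_t\le Cw^2+Cw^{7/4}N^{1/12}\le Cw(w+N^{1/3}),$$
where the last step is Young's inequality. ∎

## Appendix B. The Cost of Estimating $\theta$

### Proof of Proposition 5(a)

Let $\tau=\max(\theta,1/R)$, so that $\theta_1=200\tau$. Define $\Psi_1$ like $\Psi$, but with $\vartheta$ restricted to $[0,\theta_1]$. Put $\Xi=\Psi_1(D_*)-\Psi(D_*)$. The stated inequality holds because $\Psi\le\Psi_1$ and $\Psi_1$ is $\theta_1$-Lipschitz. Convexity of $\log\psi$ and the bound $\psi\ge1$ give
$$0\le\Xi\le I\log\psi(\theta_1)\,1\{D_*<I\kappa(\theta_1)\}.\tag{19}$$

Consider two judges with ranked sets $\mathcal S_1,\mathcal S_2$. Let $G$ count the pairs on which they express opposite preferences. Then $d(\Pi_1,\sigma)+d(\Pi_2,\sigma)\ge G$ for every $\sigma$.

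Order $\mathcal S_2$ by listing $\mathcal S_1\cap\mathcal S_2$ as in $\Pi_1$, followed by the $m$ objects of $\mathcal S_2\setminus\mathcal S_1$ in label order. Each pair on which $\Pi_2$ disagrees with this ordering either is counted by $G$ or is one of the $\binom m2$ pairs inside $\mathcal S_2\setminus\mathcal S_1$. But $G$ also counts the $m^2$ pairs between $\mathcal S_1\setminus\mathcal S_2$ and $\mathcal S_2\setminus\mathcal S_1$. So the number of disagreements is at most $G$.

Let $\psi^\circ(\vartheta)=\prod_{m=1}^R[m]_\vartheta$. By (F4), each order of $\mathcal S_2$ has conditional probability at most $1/\psi^\circ(\theta)\le1/\psi^\circ(\tau)$, given $\Pi_1$ and $\mathcal S_2$. Summing over these orders gives
$$Ee^{-2\tau G}\le\frac{\psi^\circ(2\tau)}{\psi^\circ(\tau)}=\prod_{m=1}^R\frac{1+e^{-m\tau}}{1+e^{-\tau}}\le\exp(-Re^{-\tau}/16).$$
For the last step, at least $R/3$ factors have $m\ge1+R/2$. Each of these is at most $\exp\{-e^{-\tau}(1-e^{-1/2})/2\}$.

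Put $\mu=IRe^{-\tau}$. Using $\lfloor I/2\rfloor\ge I/3$ disjoint pairs of judges gives $Ee^{-2\tau D_*}\le e^{-\mu/48}$. By (F1), $\kappa(\vartheta)\le R/(e^\vartheta-1)$, so $2\tau I\kappa(\theta_1)\le2\mu/199$. The event in (19) therefore has probability at most $e^{-\mu/100}$. Finally,
$$I\log\psi(\theta_1)\le\frac{\mu}{1-e^{-\tau}}\le\mu(1+1/\tau)\le\mu(2+e\mu),$$
because $\tau\le1$ implies $1/\tau\le R\le e\mu$. Thus $E\Xi\le\mu(2+e\mu)e^{-\mu/100}\le C$. ∎

### Proof of Proposition 5(b)

*Case 1: $R\ge2$ and $\theta R\ge1$.* By part (a) and (2), $\Psi(D_0)-\Psi(D_*)\le200\,\theta\Delta+\Xi$. Proposition 4(a) gives the result.

*Case 2: $R=1$.* Let $N_j$ be the number of judges who choose $j$. The Mallows model is a submodel of the multinomial, so
$$\Psi(D_0)-\Psi(D_*)\le\sum_jN_j\log\frac{N_j}{I\alpha_j}\le\sum_j\frac{(N_j-I\alpha_j)^2}{I\alpha_j}.$$
The right side has mean $J-1$.

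*Case 3: $R\ge2$ and $\theta R<1$.* Here $\theta_1=200/R$. Write $\Psi(D_0)-\Psi(D_*)=\Gamma+\Xi$, where $\Gamma=\Psi(D_0)-\Psi_1(D_*)$.

Given $\sigma$ and $\vartheta\le\theta_1$, let $\nu$ give mass $e^{-\vartheta(m-1)}/[J]_\vartheta$ to the object in position $m$ of $\sigma$. If the object $\Pi(r)$ chosen at stage $r$ has position $m_r$, then $d(\Pi,\sigma)\ge\sum_r(m_r-r)$. Since $[m]_\vartheta/m$ is nonincreasing in $m$, we also have $\psi(\vartheta)\ge[J]_\vartheta^R\,R!/R^R\ge e^{-R}[J]_\vartheta^R$. Together these give
$$P_{\sigma,\vartheta}[\Pi]\le e^{101R}\prod_{r=1}^R\nu(\Pi(r)).$$
Now sum $\max_\nu\prod_{i,r}\nu(\Pi_i(r))$ over all data sets. Those with a given vector of object counts contribute at most 1, and there are at most $2^{IR+J}$ such vectors. Therefore
$$Ee^\Gamma\le\sum_{\text{data}}\ \max_{\sigma,\,\vartheta\le\theta_1}P_{\sigma,\vartheta}[\text{data}]\le e^{102IR+J}.$$
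In particular, $\Gamma'=(\Gamma-102IR-J)_+$ has mean at most 1.

Put $\ell=\min(J,1/\theta)\ge2$. By (F1), $\mathcal V(\theta)\le CR\ell^2$. For $\vartheta\le2/\ell$ and $r\le\lceil R/2\rceil$, the integer variable $V_r$ has largest atom at most $(1+\lfloor\ell/2\rfloor/e)^{-1}$. Its variance is then at least $c\ell^2$. Hence $\mathcal V(\vartheta)\ge c_1R\ell^2$ on $[0,2/\ell]$ for an absolute constant $c_1>0$.

By (17) and $\sum_a\alpha_a=R$,
$$\|\Delta\|_{L^2}\le4\ell\sum_a\sqrt{I\alpha_a}\le4\ell\sqrt{IRJ}.$$
So $T=|D_0-I\kappa(\theta)|+\Delta$ satisfies $ET^2\le CIRJ\ell^2$.

Suppose $T\le c_1IR\ell$. Then $\vartheta=\theta+T/(c_1IR\ell^2)$ is at most $2/\ell$, and $I\kappa(\vartheta)\le I\kappa(\theta)-T\le D_*$. The minimum defining $\Psi(D_*)$ is thus attained in $[0,\vartheta]$, and $\Psi(D_0)-\Psi(D_*)\le\vartheta\Delta$. If instead $T>c_1IR\ell$, then $IR\le T^2/(c_1^2IR\ell^2)$. In both cases,
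$$\Psi(D_0)-\Psi(D_*)\le\theta\Delta+\frac{CT^2}{IR\ell^2}+J+\Gamma'+\Xi .$$
The right side has mean at most $CJ$. ∎

## Appendix C. Lower Bounds

### Proof of the Lower Bound in Proposition 1

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose $K$ bits control disjoint sets of coordinates of $p$, and flipping one bit moves $p$ by squared distance $s$. Suppose also that the data distributions before and after any flip have overlap $\sum\min(P,P')\ge c$. Then every estimator has worst-case squared error at least $c'Ks$, where $c'>0$ depends only on $c$.

The overlap is at least $\frac12e^{-\mathrm{KL}(P,P')}$. The overlap of product distributions is at least the product of the overlaps. Write $\mathcal R=\inf_{\check p}\sup_{p,\pi_0}nE\|\check p-p\|^2$. We must show that $\mathcal R\ge c\Lambda$.

*Known order.* This is the usual isotonic construction. Let
$$K=\lfloor\min\{J,(nJ)^{1/3}\}\rfloor,\qquad m=\lfloor J/K\rfloor,\qquad \delta=\frac1{4\sqrt{nm}}.$$
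Then $K^2\le nJ/K\le2nm$, so $K\delta\le1/2$. For $\omega\in\{0,1\}^K$, give the $k$th run of $m$ objects the quality $1/4+(k-1+\omega_k)\delta$. Give any remaining objects the quality $3/4$. The center is the identity for every $\omega$. One flip has divergence at most $\frac{16}3nm\delta^2=\frac13$. Thus
$$\mathcal R\ge c\min\{J,(nJ)^{1/3}\}\ge c\min\{J,\sqrt n\}.\tag{20}$$

*Unknown order.* For real $a$, define
$$\Phi(a)=\sqrt I\,\big\{\theta(R-a)_++2e^{-\theta(a-R)_+/2}\big\}.$$
Its derivative satisfies
$$-\Phi'(a)=\theta\sqrt I\,e^{-\theta(a-R)_+/2}=\theta\min\{\sqrt I,\Phi(a)/2\}.$$
Consider the positions $a\in\{1,\dots,J\}$ with $a\ge R-\sqrt M/\theta$. There are $N_0\ge\min\{J,J-R+\sqrt M/\theta\}$ of them. Group them by the value of $\lfloor\Phi(a)\rfloor$. Since $\Phi\le3\sqrt n$ on these positions, there are at most $\min\{J,4\sqrt n\}$ groups.

Let $\delta=1/(8\sqrt n)$. If the $k$th group from the left has $m$ positions, assign the quality $1/4+(k-1)\delta$ to its first $\lfloor m/2\rfloor$ positions and $1/4+k\delta$ to the rest. Assign $1/4$ to all positions before the first group. In each group, match every position with the lower value to a distinct position with the higher value. Attach two objects to each matched pair, and let one bit decide which object takes which position. The other objects have fixed positions. The number of bits is at least $(N_0-\min\{J,4\sqrt n\})/2$.

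A flip moves $p$ by squared distance $2\delta^2$, and the score distributions have divergence at most 1. For the rankings, the flip exchanges two positions $a<b$ in one group. Label the objects by their positions before the flip. The pairs inverted by the flip are $(a,b)$, and $(a,j)$ and $(j,b)$ for $a<j<b$. Their gaps sum to $(b-a)^2$. By (15) and (16), such a pair with gap $k$ has $u-v\le\theta k\,\phi^{(a-R)_+}$. By (2), the ranking distributions therefore have divergence at most
$$I\theta^2\phi^{(a-R)_+}(b-a)^2=\big((b-a)\Phi'(a)\big)^2 .$$

In a group with $\Phi\ge1$, the function $|\Phi'|$ varies by a factor of at most 2. Hence $(b-a)|\Phi'(a)|\le2(\Phi(a)-\Phi(b))\le2$, and the divergence is at most 4.

In the group with $\Phi<1$, we have $a>R$ and $I\phi^{a-R}<1/4$. By (15), with probability at least $1/2$ no judge ranks $a$ or $b$. On that event the two ranking likelihoods are equal, so the overlap is at least $1/2$.

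Assouad's lemma gives $\mathcal R\ge c(N_0-4\min\{J,\sqrt n\})$. Combining this with (20) gives $\mathcal R\ge cN_0$, and then $\mathcal R\ge c\Lambda$. ∎

The lower bound also holds when the qualities are required to be distinct. The sample space is finite, so for fixed $\pi_0$ the risk of any estimator is continuous in $p$.

### Example with One Judge

Take $I=1$, $R=J$ even and $\theta=J^{-3}$. Let half of the qualities be 0 and the other half 1. Fix $M$ and let $J\to\infty$.

The choice $q\equiv1/2$, $\sigma=\Pi_1$, $\vartheta=\infty$ has objective value $MJ\log2$. Hence $\hat\theta\hat D+\log\psi(\hat\theta)\le MJ\log2$. For large $J$, this forces $\hat\theta$ to exceed a positive constant depending on $M$. It follows that $\hat D=O(J)$.

The distribution of $\Pi_1$ is asymptotically uniform in total variation. So $\Pi_1$, and hence $\hat\pi$, inverts a fraction $1/2-o_P(1)$ of the $J^2/4$ pairs with different qualities. Each such inverted pair has total squared error at least $1/2$, and each object lies in $J/2$ pairs. Thus $\|\hat p-p\|^2/J\ge1/8-o_P(1)$ for every $M$, whereas $\rho\le1/M$. The upper bound of Proposition 1 therefore fails for $I=1$.

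## Appendix D. Consistency and Normality of $\hat\theta$

In this appendix constants may depend on $\theta$, and in part (b) also on $M$. In both parts of Proposition 2, $IR\to\infty$.

By (F1), $\mathcal V\asymp R$ and $|\mathcal V'|\le CR$ on $[\theta/2,2\theta]$. Lyapunov's theorem gives
$$\frac{D_0-I\kappa(\theta)}{\sqrt{I\mathcal V(\theta)}}\xrightarrow{d}N(0,1).\tag{21}$$
The likelihood equation $I\kappa(\hat\theta)=\hat D$ holds whenever $\hat D\le I\kappa(0)$. So if $\hat D-I\kappa(\theta)=o_P(IR)$, then
$$\hat\theta-\theta=-(1+o_P(1))\frac{\hat D-I\kappa(\theta)}{I\mathcal V(\theta)}.\tag{22}$$
The slope of $\Psi$ is at least $\theta/2$ on $[0,I\kappa(\theta/2)]$. With probability tending to one, $I\kappa(\theta/2)-D_0\ge cIR$. Consequently, for $D'\in\{D_0,D_*\}$ and any $s=o(IR)$,
$$\big(\Psi(\hat D)-\Psi(D')\big)_+=O_P(s)\quad\text{implies}\quad(\hat D-D')_+=O_P(s).\tag{23}$$

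**Proof of Proposition 2(a).** By (3), $ES(p)\le J$ and (23), we have $(\hat D-D_0)_+=O_P(J)$. By (2) and Proposition 4(a), $(D_0-\hat D)_+\le\Delta=O_P(J)$. The claim follows from (21) and (22). ∎

**Proof of Proposition 2(b).** Here $\Lambda\le C(IJ)^{1/3}$. Proposition 3 and (23) give $\hat D-D_*=o_P(\sqrt{IJ})$. Therefore
$$\hat D-I\kappa(\theta)=\big(D_0-I\kappa(\theta)\big)-(D_0-D_*)+o_P(\sqrt{IJ}).\tag{24}$$

We determine the order of $D_0-D_*$. For complete rankings, $u+v=1$. For a pair with gap $k$, write $v/u=e^{-\tau_k}$. By (16), $\tau_1=\theta$ and $\tau_k\ge\theta(k+1)/2$. For $1\le m\le I$ with the same parity as $I$,
$$P[W_{ab}=-m]=2^{-I}\binom{I}{(I+m)/2}\cosh(\tau_k/2)^{-I}e^{-m\tau_k/2}.$$
Put $b_I=I^{-1/2}\cosh(\theta/2)^{-I}$. Stirling's formula gives $EW^-_{ab}\le Cb_Ie^{-\theta k/4}$, so $E\Delta\le CJb_I$. For $k=1$, it shows that both $EW^-_{ab}$ and $E(W^-_{ab})^2$ are of order $b_I$; the lower bounds come from $m\in\{1,2\}$.

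Exchanging disjoint adjacent pairs in (2) gives
$$\sum_{a<J,\ a\text{ odd}}W^-_{a,a+1}\ \le\ D_0-D_*\ \le\ \Delta .$$
The terms on the left are independent by (F3). So $D_0-D_*=O_P(Jb_I)$. If $Jb_I\to\infty$, Chebyshev's inequality also gives $D_0-D_*\ge cJb_I$ with probability tending to one.

If $I\to\infty$, part (a) gives consistency. If $I$ is bounded along a subsequence, then along it (24) gives $\hat D\le I\kappa(\theta)-cIJ$ with probability tending to one. On that event $\hat\theta\ge\theta+c'$ for a constant $c'>0$, so consistency fails.

Finally, the condition $J=o(I^2\cosh(\theta/2)^{2I})$ is equivalent to $Jb_I=o(\sqrt{IJ})$. When it holds, (21), (22) and (24) give the normal limit. When it fails, there is a subsequence along which $D_0-D_*\ge c\sqrt{IJ}$ with probability tending to one. Along it, (21) and (24) give
$$\liminf P[\hat\theta>\theta]=\liminf P[\hat D<I\kappa(\theta)]>1/2 .$$
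This rules out the stated limit. ∎

## References

N. Bhatnagar and R. Peled. Lengths of monotone subsequences in a Mallows permutation. *Probability Theory and Related Fields*, 161, 2015.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22, 2009.

M. Braverman and E. Mossel. Sorting from noisy information. arXiv:0910.1191, 2009.

R. Busa-Fekete, D. Fotakis, B. Szörényi, and M. Zampetakis. Optimal learning of Mallows block model. *Conference on Learning Theory*, 2019.

I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4, 2016.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

M. A. Fligner and J. S. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48, 1986.

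C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

S. Mukherjee. Estimation in exponential families on permutations. *Annals of Statistics*, 44, 2016.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

M. Pearce and E. A. Erosheva. A unified statistical learning model for rankings and scores with application to grant panel review. *Journal of Machine Learning Research*, 23(210), 2022a.

M. Pearce and E. A. Erosheva. On the validity of bootstrap uncertainty estimates in the Mallows-Binomial model. arXiv:2206.12365, 2022b.

T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

W. J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. *Advances in Neural Information Processing Systems*, 2021.

W. Tang. Mallows ranking models: Maximum likelihood estimate and regeneration. *International Conference on Machine Learning*, 2019.

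A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Xie, X. Li, G. Wang, and D. Zhang. Aggregate-then-calibrate for human-centered assessment with theoretical guarantees. arXiv:2608.02455, 2026.

Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. arXiv:1806.03286, 2018.
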